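# SHARP WORST-CASE BOUNDS ON JACOBIAN REUSE FOR STIFF DISSIPATIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of $f$ and of its Jacobian are needed, in the worst case, to integrate a stiff dissipative system $y'=f(t,y)$ of arbitrary dimension over $[0,1]$. Algorithms are deterministic and use exact arithmetic. The first $q+1$ derivatives of the solution are bounded by one. The Jacobian has norm at most $L$ and Lipschitz constants $\Lambda$ in $t$ and $\Gamma\le\Lambda$ in $y$. If a Jacobian costs as much as $\rho\ge1$ function evaluations, the least cost of a small error $\varepsilon$ is, up to constants depending only on $q$,
$$\nu+\min\{L,\ \rho+\sqrt{\rho\Lambda},\ \rho\nu\},\qquad \nu=\varepsilon^{-1/q},$$
provided $\Gamma\le\nu^{q+3/2}$. The exponent in this proviso cannot be increased. The three terms of the minimum correspond to explicit integration, to inexact simplified Newton iterations, and to fresh Jacobians at every step. The upper bounds come from a method of arbitrary order which remains B-convergent when its nonlinear equations are solved only to a fixed relative accuracy.

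**Key words.** B-convergence, complexity, general linear methods, inexact simplified Newton methods, Jacobian reuse, lower bounds, stiffness

**AMS subject classifications.** 65H10, 65L04, 65L06, 65L20, 65Y20

## 1. Introduction

This article concerns the least amount of work with which a stiff system of ordinary differential equations (ODEs) can be integrated. Stiff codes save work by keeping a decomposed Jacobian for many steps and by stopping their iterations early. Jay [14] developed this approach for implicit Runge–Kutta methods, gave conditions for local convergence of the iterations, and measured its efficiency by counting function evaluations, Jacobians, and decompositions. We ask whether any other algorithm could make these counts essentially smaller.

We answer this question for deterministic algorithms applied to dissipative systems of arbitrary dimension with a smooth solution and a Lipschitz Jacobian. Suppose that $W$ function evaluations and $m\le W$ Jacobians are allowed. There is a threshold at $W\approx\min\{L,\Lambda/m\}$, where $L$ bounds the Jacobian and $\Lambda$ its rate of change. Above the threshold, one inexact simplified Newton iteration per step gives the error $O(W^{-q})$, as for a quadrature problem. Below it, every algorithm has a worst-case error of order at least $(m+1)^{-q}$. For linear and moderately nonlinear systems this error is already reached with $m$ function evaluations, so the remaining ones gain at most a constant factor. The lower bound covers Krylov recycling, quasi-Newton updates, exponential integrators, and methods that do not march forward in time.

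Section 2 states the results and relates them to earlier work. Section 3 introduces the integration method, and section 4 analyzes the iterations and proves the upper bounds. Section 5 describes the building block of the lower bounds. The main lower bound is proved in section 6, and strongly nonlinear systems are treated in section 7.

## 2. The class of systems and the main results

Fix an integer $q\ge1$. The letters $c$ and $C$ denote positive constants depending only on $q$, and $a\asymp b$ means $cb\le a\le Cb$. The Euclidean norm and its induced matrix norm are written $|\cdot|$. We consider
$$y'=f(t,y),\qquad y(0)=y_0\in\mathbf R^n,\qquad 0\le t\le1,\tag{1}$$
where $f$ is continuous, and differentiable in $y$. Given $L\ge0$ and $0\le\Gamma\le\Lambda$, we assume for all arguments:

A1. $\langle f(t,x)-f(t,\tilde x),x-\tilde x\rangle\le0$;

A2. $|f_y(t,x)|\le L$;

A3. $|f_y(t,x)-f_y(\tilde t,\tilde x)|\le\Lambda|t-\tilde t|+\Gamma|x-\tilde x|$;

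A4. the solution is in $C^{q+1}[0,1]$ and $|y^{(r)}(t)|\le1$ for $1\le r\le q+1$.

A system is called *linear* if $f$ is affine in $y$.

**Definition 2.1.** An *algorithm* is given $n$, $y_0$, and the parameters of the class. It makes deterministic, adaptively chosen queries at points $(t,x)$, in any order, and returns an approximation to $y(1)$. A *function evaluation* returns $f(t,x)$. A *Jacobian evaluation* returns the whole matrix $f_y(t,x)$ as well. All other operations are exact and free. We denote by $e(W,m)$ the infimum, over algorithms with at most $W$ function and $m$ Jacobian evaluations, of the worst-case error over all $n$ and all systems satisfying A1–A4.

Set $S(0):=L$ and $S(m):=\min\{L,\Lambda/m\}$ for $m\ge1$.

**Theorem 2.2.** *Let $W\ge1$ and $0\le m\le W$.*

(a) *We always have $e(W,m)\ge cW^{-q}$. If $W\ge C\,S(m)$, then $e(W,m)\le CW^{-q}$.*

(b) *If $W\le c\,S(m)$, then $e(W,m)\ge c(m+1)^{-q}$. If $\Gamma\le c\,m^{q+3/2}$, then $e(W,m)\le C(m+1)^{-q}$.*

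(c) *If $L\ge CW\log^2(2W)$ and $\Gamma\ge CW^{q+3/2}\log^{2q+4}(2W)$, then $e(W,W)\ge c$.*

*The lower bounds in* (a) *and* (b) *hold already for linear systems.*

**Corollary 2.3.** *Let a function evaluation cost $1$ and a Jacobian evaluation cost $\rho\ge1$. Let $0<\varepsilon\le c$, $\nu:=\varepsilon^{-1/q}$, and $\Gamma\le\nu^{q+3/2}$. The least worst-case cost of guaranteeing the error $\varepsilon$ is*
$$\asymp\ \nu+\min\{L,\ \rho+\sqrt{\rho\Lambda},\ \rho\nu\}.\tag{2}$$

*Proof.* For the three upper bounds use, respectively, part (a) with $m=0$, part (a) with $m\asymp1+\sqrt{\Lambda/\rho}$ and $W\asymp\nu+m+\Lambda/m$, and part (b) with $W=m\asymp\nu$.

Conversely, an algorithm of cost $T$ uses at most $W=\lfloor T\rfloor$ function and $m=\lfloor T/\rho\rfloor$ Jacobian evaluations. Part (a) gives $T\ge c\nu$. If $W\le cS(m)$, part (b) gives $m+1\ge c\nu\ge2$, hence $T\ge c\rho\nu$. Otherwise either $T\ge cL$, or $m\ge1$ and $T\ge c\Lambda/m\ge c\rho\Lambda/T$. In the last case $T\ge c(\rho+\sqrt{\rho\Lambda})$. □

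By part (c), formula (2) fails for $\rho=1$ if the exponent $q+3/2$ is increased. The next result involves no price $\rho$. It shows that, in the stated range, a periodically renewed finite-difference Jacobian makes optimal use of function values.

**Theorem 2.4.** *Fix the dimension $n$ and allow only function evaluations. If $0<\varepsilon\le c$ and $\Lambda\le n\,\varepsilon^{-4/(2q+1)}$, the least number of evaluations guaranteeing the error $\varepsilon$ is*
$$\asymp\ \varepsilon^{-1/q}+\min\{L,\ n+\sqrt{n\Lambda}\}.$$

Assumptions A1 and A4 are those of the theory of B-convergence [10, 13]. That theory bounds the error independently of stiffness, but supposes the implicit equations to be solved. The effect of stopping Newton-type iterations was analyzed in [1, 9], and strategies for renewing the Jacobian in [11]. The classical complexity theory of initial value problems [16] has constants that depend on the derivatives of $f$, so it does not separate the terms in (2). The term $L$ is related to the stability barrier for explicit methods in [15].

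The model with priced Jacobians is borrowed from optimization with lazy Hessians [8], which was extended to monotone problems in [6]. Matching or nearly matching bounds for minimization appear in [20, 22]. The optimal second-order exponent $2/5$ for monotone variational inequalities was found in [21, 23], and it agrees with our exponent $1/(q+3/2)$ when $q=1$. Those results concern a single stationary problem. We know of no earlier lower bound on the number of Jacobians needed for stiff integration.

## 3. A Galerkin method with overlapping steps

The usual perturbation argument requires an iteration error $O(h^{q+1})$ in each step, whereas the predictor is only known to be accurate to $O(h^q)$. This costs $O(\log(1/h))$ iterations per step. We avoid the logarithm with a method whose numerical dissipation controls the entire correction to the predictor. It is a discontinuous Galerkin method in which the indicator function of a step is replaced by a hat function. Like the methods of [3], it carries several vectors from step to step and has a quadratic energy.

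Let $\mathcal P$ be the space of $\mathbf R^n$-valued polynomials of degree at most $q$. Put $s:=q+1$, $h:=1/N$ with $N\ge2$, and $t_k:=kh$. Let $c_i$ and $b_i>0$ be the nodes and weights of the $s$-point Gauss rule for the weight $1-|x|$ on $[-1,1]$. With $t_{ki}:=t_k+c_ih$ define
$$(u,v)_k:=\frac1h\int_{t_{k-1}}^{t_k}\langle u,v\rangle\,dt,\qquad [u,v]:=\sum_{i=1}^sb_i\langle u(t_{ki}),v(t_{ki})\rangle .$$
The associated norms are $\|\cdot\|_k$ and $\|\cdot\|$, where the latter refers to the current step $k$. On $\mathcal P$, the norms $\|\cdot\|$, $\|\cdot\|_k$, $\|\cdot\|_{k+1}$ and the maximum norm on $[t_{k-1},t_{k+1}]$ are equivalent, with constants depending only on $q$. Exactness of the Gauss rule and integration by parts give
$$h[u',v]+h[u,v']=(u,v)_{k+1}-(u,v)_k,\qquad u,v\in\mathcal P.\tag{3}$$

**Definition 3.1.** Let $1\le k\le N-1$ and let $z_k\in\mathcal P$ be given. Define $G_k:\mathcal P\to\mathcal P$ by
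$$[G_k(u),v]=(u-z_k,v)_k+h[u'-f(\cdot,u),v]\quad\text{for all }v\in\mathcal P.\tag{4}$$
*Step $k$* consists of finding any $u_k\in\mathcal P$ which passes the test
$$\|G_k(u_k)\|\le\eta\,\|u_k-z_k\|,\tag{5}$$
and of defining $z_{k+1}\in\mathcal P$ by
$$(u_k-z_{k+1},v)_{k+1}=[G_k(u_k),v]\quad\text{for all }v\in\mathcal P.\tag{6}$$

The relative test (5) and the correction (6) carry the hybrid extragradient-proximal idea of Solodov and Svaiter [19] from the implicit Euler method to arbitrary order.

*Step $0$* uses the short interval $[0,h_0]$ with $h_0:=h^{q+1}$. We define $G_0$ by (4) with $h_0$ in place of $h$, with $z_0\equiv y_0$, with $(u,v)_0:=\langle u(0),v(0)\rangle$, and with the Gauss rule for the weight $1-x$ on $[0,1]$. Identity (3) then holds with the mean of $\langle u,v\rangle$ over $[0,h_0]$ in place of $(u,v)_1$. In this step we require
$$\|G_0(u_0)\|\le h_0^{q+1}\tag{7}$$
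and set $z_1:=u_0$. We write $h_k:=h$ for $k\ge1$.

We identify $u\in\mathcal P$ with its $s$ stage values $u(t_{ki})$. Then
$$G_k(u)=\Omega u-h_kF(u)-\text{const},\qquad F(u)_i=f(t_{ki},u(t_{ki})).$$
Here $\Omega$ is a fixed $s\times s$ matrix tensored with $I_n$; there is one such matrix for $k=0$ and one for $k\ge1$. By (3), $[\Omega u,u]\ge\alpha\|u\|^2$ with $\alpha=\alpha(q)>0$. Together with A1 this gives
$$[G_k(u)-G_k(v),u-v]\ge\alpha\|u-v\|^2.\tag{8}$$
Using the equivalence of norms, we fix $0<\eta=\eta(q)\le\alpha/4$ so small that (5) and (6) imply
$$\|u_k-z_{k+1}\|_{k+1}\le\tfrac12\|u_k-z_k\|_k.\tag{9}$$

**Theorem 3.2.** *Assume* A1 *and* A4*, and let $1\le k\le N$. If steps $0,\dots,k-1$ pass their tests, then*
$$\|z_k-y\|_k^2+\frac12\sum_{j=1}^{k-1}\|u_j-z_j\|_j^2\le Ch^{2q}.\tag{10}$$
*Moreover, $|z_k(t)-y(t)|\le Ch^q$ for $t\in[t_{k-1},t_{k+1}]\cap[0,1]$.*

*Proof.* Let $p_j\in\mathcal P$ interpolate $y$ at the nodes of step $j$. On the interval of that step we have $|p_j-y|+h_j|p_j'-y'|\le Ch_j^{q+1}$. At the nodes $f(\cdot,p_j)=y'$, so
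$$[G_j(p_j),v]=(p_j-z_j,v)_j+h_j[p_j'-y',v].\tag{11}$$

In particular $\|G_0(p_0)\|\le Ch_0^{q+1}$. By (7) and (8), $u_0$ differs from the Taylor polynomial of $y$ of degree $q$ at $0$ by at most $Ch_0^{q+1}$ on $[0,h_0]$. On $[0,h]$ this polynomial difference is at most $Ch_0^{q+1}(h/h_0)^q$. Hence $\|z_1-y\|_1\le Ch^{q+1}$.

Now let $1\le j<k$ and put
$$v:=u_j-p_j,\quad a:=\|z_j-p_j\|_j,\quad a_+:=\|z_{j+1}-p_j\|_{j+1},\quad d:=\|u_j-z_j\|_j .$$
From (4), (6), A1, and (3) we get
$$2(u_j-z_{j+1},v)_{j+1}\ge2(u_j-z_j,v)_j+\|v\|_{j+1}^2-\|v\|_j^2+2h[p_j'-y',v].$$
Apply $2(u-z,u-p)=\|u-z\|^2+\|u-p\|^2-\|z-p\|^2$ in both inner products. The norms of $v$ cancel. Using (9) and $\|v\|\le C(a+d)$, we obtain with $\epsilon:=Ch^{q+1}$
$$a_+^2+\tfrac34d^2\le a^2+2\epsilon(a+d).$$
Since $2\epsilon d\le d^2/4+4\epsilon^2$, it follows that $(a_+^2+d^2/2)^{1/2}\le a+2\epsilon$. Replacing $p_j$ by $y$ changes $a$ and $a_+$ by at most $Ch^{q+1}$. Thus the square root of the left-hand side of (10) grows by at most $Ch^{q+1}$ per step, which proves (10). The last assertion follows by comparing $z_k$ with the Taylor polynomial of $y$ at $t_k$. □

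## 4. Inexact simplified Newton iterations and the upper bounds

### 4.1. One iteration per step

Let $J_1,\dots,J_s$ be dissipative matrices, i.e., $\langle J_ix,x\rangle\le0$ for all $x$, and let $\mathcal J:=\operatorname{diag}(J_1,\dots,J_s)$. The simplified Newton correction at $u$ is
$$\Delta^*:=-(\Omega-h_k\mathcal J)^{-1}G_k(u),\qquad\text{where }\|(\Omega-h_k\mathcal J)^{-1}\|\le1/\alpha .$$
As in [14], we approximate it by preconditioned Richardson iterations. We use a single real shift, an idea found in [7]. For $\gamma:=2\|\Omega\|^2/\alpha$ we have $\|\gamma I-\Omega\|^2\le\gamma^2-2\alpha\gamma+\|\Omega\|^2$. Hence $\|\gamma I-\Omega\|\le\kappa\gamma$ for some $0<\kappa=\kappa(q)<1$.

**Algorithm 4.1.** *One inexact simplified Newton iteration from $u$.*

0. Set $\Delta_0:=0$.
1. For $j=1,\dots,j_0$ solve $(\gamma I-h_k\mathcal J)\Delta_j=(\gamma I-\Omega)\Delta_{j-1}-G_k(u)$.
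2. Return $u+\Delta$, where $\Delta:=\Delta_{j_0}$.

Since $\|(\gamma I-h_k\mathcal J)^{-1}\|\le1/\gamma$, we have $\|\Delta_j-\Delta^*\|\le\kappa^j\|\Delta^*\|$. The final linear residual equals $(\gamma I-\Omega)(\Delta_{j_0-1}-\Delta_{j_0})$, so its norm is at most $2\gamma\kappa^{j_0}\|\Delta^*\|$, however stiff $\mathcal J$ is. We can therefore fix $j_0=j_0(q)$ such that
$$\|\Delta\|\le2\|\Delta^*\|,\qquad\|(\Omega-h_k\mathcal J)\Delta+G_k(u)\|\le\tfrac\eta2\|\Delta\|.\tag{12}$$

**Theorem 4.2.** *Assume* A1 *and* A4*. There is a constant $R=R(q)$ with the following property. Suppose that the steps before step $k$ have passed their tests, and that the dissipative matrices $J_i$ satisfy*
$$h_k|f_y(t_{ki},x)-J_i|\le\eta/2\quad\text{whenever }|x-y(t_{ki})|\le Rh^q.\tag{13}$$
*If $k\ge1$, one application of Algorithm* 4.1 *from $z_k$ gives* (5)*. If $k=0$, at most $C\log N$ applications give* (7)*.*

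*Proof.* By Theorem 3.2 and (11), $\|z_k-p_k\|+\|G_k(p_k)\|\le C_1h^q$. This also holds for $k=0$. Put $C_2:=(2+1/\alpha)C_1$, and let $\mathcal B\subset\mathcal P$ be the ball of radius $(C_1+4C_2)h^q$ about $p_k$. Choose $R$ so that (13) covers the stage values of all elements of $\mathcal B$. For $u,v\in\mathcal B$ we then have
$$\|G_k(u)-G_k(v)-(\Omega-h_k\mathcal J)(u-v)\|\le\tfrac\eta2\|u-v\|.\tag{14}$$
Taking $u=z_k$ and $v=p_k$ gives $\|\Delta^*\|\le C_2h^q$, so $z_k+\Delta\in\mathcal B$. Now (12) and (14) give $\|G_k(z_k+\Delta)\|\le\eta\|\Delta\|$, which is (5).

If the iteration is continued, the next correction has norm at most $2\eta\|\Delta\|/\alpha\le\|\Delta\|/2$. By induction all iterates remain in $\mathcal B$, and the residual after $j$ applications is at most $C2^{-j}h^q$. This proves the claim for $k=0$. □

We use three choices of the matrices $J_i$.

**(E) No Jacobian.** Take $J_i=0$, so that the method is explicit. Condition (13) holds if $N\ge CL$.

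**(S) A frozen Jacobian.** Let $1\le m\le CN$ and $\ell:=\lceil N/m\rceil$. Evaluate $J=f_y(t_k,z_k(t_k))$ when $k$ is a multiple of $\ell$, and use $J_i=J$ for $\ell$ steps. This needs at most $m$ Jacobians and $m+1$ real decompositions of dimension $n$. By A3, A4, and Theorem 3.2, the difference of matrices in (13) is at most $C\Lambda\ell h\le C\Lambda/m$. Hence (13) holds if $N\ge C\Lambda/m$.

**(F) Fresh Jacobians.** Take $J_i=f_y(t_{ki},z_k(t_{ki}))$, which needs $s$ independent real decompositions per step. The difference in (13) is at most $C\Gamma h^q$. Hence (13) holds for $k\ge1$ if $\Gamma\le cN^{q+1}$, and for $k=0$ if $\Gamma\le cN^{2q+1}$.

In each case $O(N)$ function evaluations give $|z_N(1)-y(1)|\le CN^{-q}$. Choices (E) and (S) with $N=\lfloor cW\rfloor$ prove the upper bound in Theorem 2.2(a). For bounded $W$ it suffices to return $y_0$, whose error is at most $1$.

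For Theorem 2.4, approximate each Jacobian in (S) to within $1$ by finite differences, using $n+1$ function values, and subtract $I_n$. The result is dissipative and within $2$ of the Jacobian. Taking $m\asymp1+\sqrt{\Lambda/n}$ and $N\asymp\varepsilon^{-1/q}+m+\Lambda/m$, or else using (E), gives the upper bound of that theorem.

**Remark 4.3.** When $\Gamma\le\nu^{q+1}$, the choices (E), (S), and (F) already attain (2). In this range, (2) therefore remains true if each decomposition is also charged $\rho$ and each solve with a decomposed matrix is charged $1$.

### 4.2. Stronger nonlinearities

By (10), the corrections $u_k-z_k$ have average size $O(h^{q+1/2})$. This permits a larger $\Gamma$ than in (F).

**Lemma 4.4.** *If $N\ge C$ and $\Gamma\le N^{q+3/2}$, all steps can be completed with $O(N)$ function and Jacobian evaluations in total.*

*Proof.* Step $0$ is covered by (F), since $q+3/2<2q+1$. For $k\ge1$ the derivative $G_k'$ has Lipschitz constant at most $\Theta:=CN^{q+1/2}$. By (8), $G_k$ has a unique zero $u^*$. Put $d:=\|z_k-u^*\|$.

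We apply a Newton proximal extragradient iteration [17] from $x_0:=z_k$. If $G_k(x_j)=0$, we accept $x_j$. Otherwise we choose $\lambda>0$ and $\Delta$ with
$$(G_k'(x_j)+\lambda I)\Delta=-G_k(x_j),\qquad\lambda=\Theta\|\Delta\|.$$
Such a $\lambda$ exists by the intermediate value theorem. We set $\tilde x_j:=x_j+\Delta$ and $x_{j+1}:=x_j-G_k(\tilde x_j)/\lambda$, and we accept $\tilde x_j$ if it satisfies (5).

Taylor's formula gives $\|G_k(\tilde x_j)+\lambda\Delta\|\le\lambda\|\Delta\|/2$. Thus $\|x_{j+1}-\tilde x_j\|\le\|\Delta\|/2$ and $\|G_k(\tilde x_j)\|\le\frac32\Theta\|\Delta\|^2$. By (8),
$$\|x_j-u^*\|^2-\|x_{j+1}-u^*\|^2=\|\Delta\|^2-\|x_{j+1}-\tilde x_j\|^2+\tfrac2\lambda[G_k(\tilde x_j),\tilde x_j-u^*]\ge\tfrac34\|\Delta\|^2 .$$
Hence $\sum_j\|G_k(\tilde x_j)\|\le2\Theta d^2$. Within $1+4\Theta d/\eta$ iterations some residual is at most $\eta d/2$. By (8), the corresponding $\tilde x_j$ is at distance at least $d/2$ from $z_k$, so it is accepted.

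Any accepted $u_k$ satisfies $d\le2\|u_k-z_k\|$, by (5) and (8). By (10) and the Cauchy–Schwarz inequality, the total number of iterations is at most
$$N+C\Theta\sum_k\|u_k-z_k\|\le N+C\Theta N^{1/2}h^q\le CN.\qquad\square$$

Taking $N=\lfloor cm\rfloor$, and returning $y_0$ when $m$ is bounded, proves the upper bound in Theorem 2.2(b).

## 5. Convection chains and first lower bounds

All systems below have $y_0=0$. We construct them while the algorithm runs, as in the resisting-oracle method of [18]. At the end we exhibit two systems that agree with every answer and whose solutions have one component equal to $+Z$ and $-Z$, respectively, at $t=1$. The error is then at least $Z$ for one of them.

Fix $\varphi\in C^\infty(\mathbf R)$ with support in $(0,1)$, $0\le\varphi\le1$, and $\int\varphi=1/2$. A *window* is an interval $I=[t_I,t_I+\delta)$, and $\varphi_I(t):=\varphi((t-t_I)/\delta)$.

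The lower bound in Theorem 2.2(a) is the classical one for quadrature, and it holds in every dimension. Divide $[0,1]$ into $4W$ windows and answer zero to every query. At least half of the windows receive no query. Let the first component of $f$ be $\pm c\,\delta^q\sum\varphi_I(t)$, summed over those windows, and let the others vanish. This gives $Z\ge cW^{-q}$.

### 5.1. Chains

A *chain* on a window $I$ is specified by:

- a length $K\ge1$ and rates $\beta\ge\mu>0$;
- orthogonal subspaces $H$ and $H^+$, with $\dim H=2K$ and orthogonal projectors $\Pi$ and $\Pi^+$;
- orthonormal vectors $v_1,\dots,v_K\in H$, and an *outlet* $w\in H^+$ with $|w|^2\le2\beta\mu$;
- a smooth scalar source $\xi_0(t)$, and a function $\chi$ with Lipschitz derivative, $\chi(0)=0$, and $0\le\chi'\le1$.

Its vector field is
$$g(t,x):=\varphi_I(t)\Big\{\beta\Big(\sum_{i=1}^K\chi(\xi_{i-1})v_i-\Pi x\Big)+\chi(\xi_K)\,w-\mu\Pi^+x\Big\},\tag{15}$$
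where $\xi_i:=\langle x,v_i\rangle$ for $i\ge1$. The chain is *linear* if $\chi(\xi)=\xi$. It is then an upwind discretization of convection whose last cell feeds $H^+$.

**Lemma 5.1.** *Let $f$ be a sum of chains. Suppose that, at each time, the spaces $H$ and $H^+$ of the chains whose windows contain that time are all mutually orthogonal. Then* A1–A3 *hold whenever, for every chain,*
$$L\ge5\beta,\qquad\Lambda\ge C\beta/\delta,\qquad\Gamma\ge3\beta\operatorname{Lip}(\chi').$$

*Proof.* The Jacobian is block diagonal, so it suffices to consider one chain. Let $D$ be the Jacobian of the expression in braces in (15):
$$D=\beta\Big(\sum_{i=2}^K\chi'(\xi_{i-1})v_iv_{i-1}^T-\Pi\Big)+\chi'(\xi_K)\,wv_K^T-\mu\Pi^+.\tag{16}$$
For a vector $a$ put $a_i:=\langle a,v_i\rangle$. From $|a_{i-1}a_i|\le(a_{i-1}^2+a_i^2)/2$ we get
$$\langle Da,a\rangle\le-\tfrac\beta2a_K^2+|w|\,|a_K|\,|\Pi^+a|-\mu|\Pi^+a|^2\le0,$$
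because $|w|^2\le2\beta\mu$. This gives A1. The other bounds follow from (16), $|w|\le2\beta$, and $|\varphi_I'|\le C/\delta$. □

All data of a chain except the $v_i$ and $w$ are fixed in advance. A chain is *open* as long as $w$ has not been chosen. It can answer $K$ function evaluations in its window while remaining open, by the following rule.

At the $j$th query in the window, choose $v_j\in H$ orthogonal to $v_1,\dots,v_{j-1}$ and to the $j$ query points. Every later $v_i$ will also be chosen orthogonal to these points, which is possible since $\dim H=2K$. At the current point we then have $\xi_j=\dots=\xi_K=0$. Hence (15) depends only on $v_1,\dots,v_j$, and not on $w$. If $\chi'(0)=0$, the same is true of (16), so the rule also answers Jacobian evaluations.

To *close* a chain, we choose its remaining vectors orthogonal to the queries it has answered, and we choose any admissible outlet. Earlier answers remain valid, and all later answers are determined.

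### 5.2. Smooth solutions

**Lemma 5.2.** *Consider a linear chain with $\beta\delta\ge16K$, and let $A>0$. There is a source such that the solution entering $I$ with $\Pi y=0$ also leaves $I$ with $\Pi y=0$. On $I$ it has the form $\Pi y=\sum_{i=1}^K\xi_i(t)v_i$, where*
$$|\xi_i^{(r)}|\le CA\delta^{-r}\quad(0\le r\le q+1),\qquad\xi_K\ge0,\qquad\int_I\varphi_I\,\xi_K\,dt=A\delta/8 .$$

*Proof.* Let $\theta(\sigma):=A\varphi(4\sigma/\delta)$, and let $b$ be the uniform probability density on $[0,4/\beta]$. With $b^{*K}$ denoting its $K$-fold convolution, define
$$\theta_i:=\Big(1+\frac1\beta\frac d{d\sigma}\Big)^{K-i}(\theta*b^{*K}),\qquad0\le i\le K.$$
These functions are supported in $(0,\delta/2)$ and satisfy $\theta_i'=\beta(\theta_{i-1}-\theta_i)$. Also $\theta_K\ge0$ and $\int\theta_K=A\delta/8$.

At the frequency $\omega=\beta x/2$, the Fourier transform of $b$ has modulus $|\sin x/x|$, and the symbol of the differential operator has modulus $(1+x^2/4)^{1/2}$. Since $(1+x^2/4)\sin^2x\le x^2$, we get $|\hat\theta_i|\le|\hat\theta|$. Fourier inversion gives $|\theta_i^{(r)}|\le CA\delta^{-r}$. Now take $\xi_i(t):=\theta_i\big(\int_{t_I}^t\varphi_I\big)$. □

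We call this solution a *pulse of amplitude $A$*.

**Lemma 5.3.** *Let an interval of length $\tau$ be divided into windows of length $\delta$. Let each window carry a chain with the same $\beta$ and $H^+$, and with $\mu=1/\tau$. Suppose that nothing else acts on $H^+$ during this interval, and that along the solution, in each window,*
$$\chi(\xi_K)\ge0,\qquad\Big|\frac{d^r}{dt^r}\chi(\xi_K)\Big|\le CA\delta^{-r}\ \ (0\le r\le q),\qquad\int_I\varphi_I\,\chi(\xi_K)\,dt\ge\frac{A\delta}8.\tag{17}$$
*Let $U$ contain at least half of the windows, and let $x\in H^+$ satisfy*
$$|x|^2\le2^{-9}\beta\tau A^2.\tag{18}$$
*Then there are admissible outlets, vanishing outside $U$, which steer $\zeta:=\Pi^+y$ from $0$ to $x$ across the interval, with*
$$|\zeta^{(r)}|\le C|x|\,\tau^{-1}\delta^{1-r},\qquad1\le r\le q+1.\tag{19}$$

*Proof.* In the window $I$ we have $\zeta'=\varphi_I(\chi(\xi_K)w_I-\mu\zeta)$, and the outlet $w_I$ does not affect $\xi_K$. The damping factor over the whole interval is $e^{-1/2}$. A common outlet $w$ on $U$ therefore produces the final value $aw$, where $a\ge e^{-1/2}A\tau/16\ge A\tau/32$. Take $w:=x/a$. By (18), $|w|^2\le2\beta/\tau$, as required.

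Throughout the interval we have $|\zeta|\le e^{1/2}|x|$ and $A|w|\le32|x|/\tau$. Repeated differentiation of the equation for $\zeta$, with $\mu\le1/\delta$, gives (19). □

If a second interval of the same kind follows, with all outlets zero, then $\zeta$ is multiplied there by $e^{-1/2}$, and (19) remains valid.

### 5.3. Algorithms without Jacobians

**Lemma 5.4.** *Let $K,M\ge1$ be integers with $KM\ge2W$, $n\ge2K+1$, and $L\ge CKM$. Suppose that $M=1$ or $\Lambda\ge CKM^2$. Every algorithm using only $W$ function evaluations has error at least $cM^{-q-1/2}$ on some linear system of dimension $n$ satisfying* A1–A4*.*

*Proof.* Divide $[0,1]$ into $M$ windows of length $\delta=1/M$. Give each a linear chain, all with the same $H=\mathbf R^{2K}$, $H^+=\mathbf R$, $\beta=16KM$, and $\mu=1$. Use pulses of amplitude $A=c\,\delta^{q+1}/\sqrt K$. When a window receives its $(K+1)$st query, close its chain with $w=0$ before answering.

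At least half of the chains are open at the end. By Lemma 5.3 they can steer $\Pi^+y(1)$ to either of the values $\pm2^{-5}\sqrt\beta A$, whose modulus is of order $\delta^{q+1/2}$. Lemmas 5.1–5.3 give A1–A4 if the constant in $A$ is small enough.

If $M=1$, replace $\varphi_I$ by the constant $1/2$ on $[0,1]$. The proofs are unchanged and the Jacobian is constant, so no condition on $\Lambda$ is needed. □

Taking $M=1$ and $K=2W$ proves the lower bound in Theorem 2.2(b) for $m=0$.

*Proof of the lower bound in Theorem* 2.4. Suppose that $W$ evaluations suffice. We know that $W\ge c\varepsilon^{-1/q}$. By the restriction on $\Lambda$, this settles the case $n\le2$. Let $n\ge3$ and $K_0:=\lfloor(n-1)/2\rfloor$.

If $2W\le K_0$, Lemma 5.4 with $K=2W$ and $M=1$ forces $L\le CW$. Otherwise $W\ge cn$, and we take $K=K_0$ and $M=\lceil2W/K\rceil\asymp W/n$. The lemma then forces one of
$$L\le CW,\qquad\Lambda\le CW^2/n,\qquad W\ge cn\,\varepsilon^{-2/(2q+1)}\ge c\sqrt{n\Lambda}.$$
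In every case $W\ge c\min\{L,n+\sqrt{n\Lambda}\}$. □

## 6. The lower bound for algorithms with Jacobians

We now prove the lower bound in Theorem 2.2(b) for $1\le m\le W$. The pulses of Lemma 5.4 conceal a displacement of order $\delta^{q+1/2}$, whereas we need $\delta^q$. We gain the missing factor by letting earlier chains load later chains into steady states, which may be large without violating A4. The algorithm may spend its Jacobians anywhere and in any order, so each group of chains gets two possible suppliers.

### 6.1. A tree of chains

Choose $M=2^P$ with $24m<M\le48m$, and set
$$\delta:=\frac1{3M},\qquad K:=\lceil W/m\rceil,\qquad\beta:=2^{15}K/\delta\le CW.$$
Divide $[0,1]$ into $3M$ windows. Consider a complete binary tree whose vertices, called *blocks*, have levels from $0$ (the leaves) to $P$ (the root).

A block $B$ of level $l$ occupies an interval $I(B)$ of $2^l$ windows. The root occupies the last $M$ windows. The children of $B$ occupy the two halves of the interval of $2^l$ windows immediately before $I(B)$. Thus the leaves below $B$ fill the interval obtained by shifting $I(B)$ to the left by $2^{l+1}-2$ windows. In particular, the tree fits into $[0,1]$, and its $M$ leaves occupy distinct windows.

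Each block $B$ has one linear chain in each of its windows, with parameters $K$, $\beta$, and $\mu=1/(2^l\delta)$. The spaces $H$ of all chains are mutually orthogonal, and $H_B$ is the sum of those belonging to $B$. The space $H^+$ of a chain of $B$ is the space $H_{B'}$ of its parent $B'$. For the root it is one additional coordinate.

A block is never active at the same time as its parent or its sibling. Hence Lemma 5.1 applies, and A1–A3 hold with $\Gamma=0$ when $L\ge CW$ and $\Lambda\ge CWm$. These conditions follow from $W\le cS(m)$.

With a small constant $c_0$, set
$$Z_l:=4^l\,c_0\,\delta^{q+1}/M,\qquad A_l:=Z_l/\sqrt{2^lK}.$$
The leaves carry pulses of amplitude $A_0$. A chain of level $l\ge1$ has the constant source $A_l$. The *target* of a block $B$ of level $l\ge1$ is
$$x_B:=A_l\cdot(\text{the sum of all chain vectors of }B),\qquad|x_B|=Z_l.$$
It is a steady state of all chains of $B$. If the component of $y$ in $H_B$ equals $x_B$ at the beginning of $I(B)$, it stays there, and (17) holds with $A=A_l$. For leaves, (17) holds by Lemma 5.2.

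For a block of level $l$, the right-hand side of (18) equals
$$2^{-9}\beta\,2^l\delta A_l^2=64Z_l^2=(2Z_{l+1})^2 .$$
Thus a child satisfying (17) can load the target of its parent, using any set of at least half of its chains, if all outlets of its sibling vanish. The later child steers to the target itself, and the earlier child to $e^{1/2}$ times the target. In the same way, the root can steer the additional coordinate to either of $\pm Z_{P+1}$.

### 6.2. Answering the queries

To *retire* a block $B$ other than the root, we first fix all its remaining chain vectors, which determines its target if it has one. We then proceed as follows.

- If the sibling of $B$ is not yet retired, we close all open chains of $B$ with $w=0$.
- If the sibling is already retired, we retire the parent, unless this has been done. We then close the open chains of $B$ with outlets that load the target of the parent.

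To retire the root, we fix its remaining vectors and choose the outlets of its open chains to produce $+Z_{P+1}$ or $-Z_{P+1}$.

A window becomes *spoiled* when it receives a Jacobian evaluation or its $(K+1)$st function evaluation. A block is *heavy* if more than half of its windows are spoiled. Before answering a query that spoils a window, we do the following, in this order:

1. Retire, one at a time, all heavy blocks not yet retired.
2. Close with $w=0$ every chain still open in this window.

All chains in a spoiled window are closed, so both $f$ and $f_y$ are determined there. In the other windows, the open chains answer by the rule of section 5.1.

Chains of an unretired block are closed only in item 2, and at that moment the block is not heavy. Hence every block has at least half of its chains open when it is retired. The required outlets therefore exist by section 6.1.

**Lemma 6.1.** *The root is not retired while the algorithm runs.*

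*Proof.* At most $m+W/K\le2m$ windows are ever spoiled. During the run, a retired block is either heavy or has two retired children. If the root were retired, every leaf would therefore be heavy or have a heavy ancestor.

For a heavy block $B$ of level $l$, let $\hat I(B)$ consist of $I(B)$ and the $2^{l+1}$ windows before it. This interval has $3\cdot2^l$ windows and contains all leaves below $B$. So these intervals cover the $M$ leaf windows. Choose a minimal subfamily with the same union. No window lies in more than two of its members. Summing over this subfamily gives
$$M\le\sum_B3\cdot2^{l(B)}\le6\sum_B\#\{\text{spoiled windows in }I(B)\}\le12\cdot2m,$$
which contradicts $M>24m$. □

### 6.3. Completion of the proof

When the algorithm stops, retire the remaining leaves one at a time. This retires every block. By Lemma 6.1, the sign at the root is chosen only now, so both signs give systems that agree with all answers.

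For each parent, the child retired first has zero outlets, and the child retired second loads the target. By induction on the level, the solution reaches every target on time. Its additional coordinate ends at $\pm Z_{P+1}$.

It remains to verify A4. At any time at most one block of each level is active. Lemma 5.2 and (19) give, for $1\le r\le q+1$,
$$|y^{(r)}|\le C\sqrt KA_0\,\delta^{-r}+C\sum_{l=0}^P\frac{Z_{l+1}}{2^l\delta}\,\delta^{1-r}\le CMZ_0\,\delta^{-r}\le Cc_0 .$$
This is at most $1$ if $c_0$ is small. The error of the algorithm on one of the two systems is at least
$$Z_{P+1}=4c_0M\delta^{q+1}=\tfrac43c_0\,\delta^q\ge c\,m^{-q}.$$
This completes the proof of Theorem 2.2(b). □

## 7. Strongly nonlinear systems

To prove Theorem 2.2(c) we use chains with $\chi'(0)=0$, which also resist Jacobian evaluations. Links that are flat at the origin are a familiar device in lower bounds for optimization [5]. The algorithm makes at most $2W$ queries in total.

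Choose $P$ with $4W\le2^P<8W$. Starting at $t=0$, place consecutive *phases* numbered $P,P-1,\dots,0$. Phase $p$ has length $\tau_p:=\frac12(p+1)^{-2}$ and consists of $2^p$ windows of length $\delta_p:=2^{-p}\tau_p$. The total length is less than $1$, and $f=0$ after phase $0$. With $c_0$ small, put
$$Z_p:=c_0\,\tau_{p+1}\,\delta_{p+1}^{\,q},\qquad-1\le p<P.$$
Note that $Z_{p-1}\le CZ_p$.

For $0\le p<P$, each window of phase $p$ carries a chain with
$$K_p:=2^{P-p},\qquad\beta_p:=C_02^P/\tau_p,\qquad\mu_p:=1/\tau_p,\qquad\xi_0\equiv A_p:=2^{-P/2}Z_p,$$
and with $\chi_p'(\xi):=\min\{1,K_p|\xi|/A_p\}$. The spaces $H$ of all chains are mutually orthogonal. The space $H^+$ of phase $p\ge1$ is the sum of the spaces $H$ of phase $p-1$. For phase $0$ it is one additional coordinate.

For $\xi\ge0$ we have $\xi-A_p/(2K_p)\le\chi_p(\xi)\le\xi$. Since $K_p\ge2$, the steady state $\xi_i=\chi_p(\xi_{i-1})$ satisfies $0\le\xi_i\le A_p$ and $\chi_p(\xi_{K_p})\ge A_p/4$. It therefore satisfies (17). Phase $p$ has $2^P$ chain vectors, so the joint steady state $x_p$ of its chains has norm at most $Z_p$. For $C_0=C_0(q)$ large enough,
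$$Z_{p-1}^2\le2^{-9}C_0Z_p^2=2^{-9}\beta_p\tau_pA_p^2,$$
which is (18).

Queries in phase $P$ are answered by zero. In phase $p<P$ we use the rule of section 5.1, and close a chain with $w=0$ at its $(K_p+1)$st query. When the algorithm stops, at least half of the windows of phase $P$ are unqueried. At least half of the chains of every other phase are open, since $2W/K_p\le2^{p-1}$.

Now fix all remaining chain vectors. In the unqueried windows of phase $P$, let $f$ be a common multiple of $\varphi_I(t)\,x_{P-1}$, chosen so that $y$ reaches $x_{P-1}$. By Lemma 5.3, phase $p$ can load $x_{p-1}$ for $1\le p<P$, and phase $0$ can steer the additional coordinate to either of $\pm Z_{-1}$. In phase $p$ we have
$$|y^{(r)}|\le CZ_{p-1}\tau_p^{-1}\delta_p^{1-r}\le Cc_0\le1,\qquad1\le r\le q+1,$$
so A4 holds.

Finally, $1/\tau_p\le C\log^2(2W)$. The quantities in Lemma 5.1 therefore satisfy
$$\beta_p\le CW\log^2(2W),\qquad\beta_p/\delta_p\le CW^2\log^4(2W),$$
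$$\beta_pK_p/A_p\le C\,2^{5P/2+(q-1)p}\,\tau_p^{-q-2}\le CW^{q+3/2}\log^{2q+4}(2W).$$
Under the hypotheses of part (c), and since $\Lambda\ge\Gamma$, both systems satisfy A1–A3. The error is at least $Z_{-1}=c_02^{-q-1}$. □

## 8. Conclusion

For dissipative systems satisfying A1–A4, and for small tolerances with $\Gamma\le\nu^{q+3/2}$, no deterministic algorithm improves by more than a constant factor on the best of three strategies: using no Jacobian, freezing the Jacobian, and renewing it at every step. Where freezing is best, it is optimal to evaluate about $1+\sqrt{\Lambda/\rho}$ Jacobians. After the starting step, a single simplified Newton iteration per step with a fixed number of Richardson iterations then suffices.

These are worst-case statements in exact arithmetic, and we have made no numerical experiments. Narrower classes can be cheaper. For example, symmetric Jacobians permit Chebyshev acceleration [2, 12], and preconditioners can exploit the structure of a particular problem [4]. For $\Gamma>\nu^{q+3/2}$, Theorem 2.2 determines the cost up to logarithmic factors when $\rho$ is bounded. The case of large $\rho$ in that range remains open, as does the complexity of randomized algorithms.
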